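# A SHORT PROOF OF THE LI–NG ERROR BOUND FOR ABSTRACT INEQUALITY SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng [SIAM J. Optim., 23 (2013)] obtained a sharp bound for the distance from an approximate solution $x_0$ to the solution set of a system $F(x)\in K$, where $F$ acts between Hilbert spaces and $K$ is a convex cone. They assume that the linearized residual is small, that $F$ satisfies the $\gamma$-condition on a large enough ball, and that $F'(x_0)$ has a closed image containing $K$, $F(x_0)$, and the values of $F''$. We give a short self-contained proof of their theorem, with the same constants and with the borderline cases included. Its core is a telescoping estimate for the length of one sequence of successive approximations. The proof applies to any nonempty convex set $K$. For nonclosed $K$, it dispenses with the hypothesis of a nonempty relative interior. The two strict inequalities also required in that case are retained, and neither can be omitted.

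**Key words.** conic inequality systems, approximate solution, error bound, $\gamma$-condition

**AMS subject classifications.** 47J99, 90C31

## 1. Introduction

Let $F$ map a real Hilbert space $X$ into a real Hilbert space $Y$, and let $K\subseteq Y$ be a nonempty convex cone. Equations, weak inequalities, and strict inequalities can all be written in the form

$$F(x)\geq_K 0,\quad\text{that is,}\quad F(x)\in K. \tag{1.1}$$

Write $S$ for the set of solutions. An error bound for (1.1) estimates the distance $d(x_0,S)$ by a multiple of the residual $d(F(x_0),K)$.

Hoffman [3] found such a bound for finite systems of linear inequalities, and Robinson [9] found a local one for differentiable systems under a constraint qualification. Both results start from a system known to be solvable. For analytic systems in Euclidean spaces, Dedieu [1] deduced solvability, together with an explicit bound, from data at an approximate solution.

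Li and Ng [6, Theorem 2.1] extended and sharpened Dedieu's result. They work with the Moore–Penrose inverse $F'(x_0)^\dagger$ and with Wang's $\gamma$-condition (see [11]), which on the open ball $B(x_0,\bar r)$ requires that $\gamma\bar r\le 1$ and

$$\|F'(x_0)^\dagger F''(x)\|\le \frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}\quad\text{for each }x\in B(x_0,\bar r). \tag{1.2}$$

Under the further range and smallness assumptions recalled in section 2, they prove that

$$d(x_0,S)\le \tau\,\|F'(x_0)^\dagger\|\,d(F(x_0),K),$$

where $\tau$ is the parameter in the smallness assumption. Their proof has four ingredients:

1. a perturbation lemma for the images and generalized inverses of the operators $F'(x)$;
2. a convergence theorem for the Gauss–Newton method, imported from earlier work;
3. a weak compactness argument that selects a target point in $\overline K$;
4. for nonclosed $K$, a sequence of auxiliary systems, shifted by vectors from the relative interior $\operatorname{ri}K$.

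Later work moved to Banach spaces, using convex processes and extended Newton methods [7, 8]. The closest in method is that of Wang, Ye, Guu, and Li [10], who derive error bounds from a simplified extended Newton method under a center-Lipschitz condition. We do not address those Banach space results.

Our purpose is to prove the theorem of [6] without any of the four ingredients. We show that every value of the linearization of $F$ on a certain ball is a value of $F$ on a somewhat larger ball (Proposition 4.1). It then suffices to solve the *linearized* system. The set $K$ takes no part in the iteration, and this is why its relative interior becomes irrelevant. Apart from the basic properties of $F'(x_0)^\dagger$, the only tools are the mean value inequality and the existence of a point of least norm in a closed convex set.

Proposition 4.1 is of a classical type, and we do not claim its statement as new. It is a surjection theorem in the manner of Graves [2], and for invertible derivatives the exact radius goes back to Wang [11]. Freezing the derivative and comparing with a scalar function is Kantorovich's idea [4, Chapter XVIII]; see also Korots and Zabreiko [5] and Zubelevich [12]. Those majorant proofs construct a scalar sequence, prove that it converges, and compare it with the iterates term by term. We shorten this step as well, by inserting the actual length of the orbit into the scalar function. No majorizing sequence or contraction constant is needed, and the critical case requires no separate argument.

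Section 2 states the results, and section 3 contains two calculus lemmas. The main theorem is proved in section 4, and two applications are proved in section 5.

## 2. Main results

Let $x_0\in X$, $\bar r\in(0,+\infty)$, and $\gamma\in[0,+\infty)$. We assume that $F:X\to Y$ is continuous on the closed ball $\overline B(x_0,\bar r)$ and twice Fréchet differentiable on $B(x_0,\bar r)$. Put $A:=F'(x_0)$. The standing hypotheses are:

- **(H1)** $\operatorname{im}A$ is closed;
- **(H2)** $\gamma\bar r\le1$ and (1.2) holds;
- **(H3)** $F''(x)(h,k)\in\operatorname{im}A$ for all $x\in B(x_0,\bar r)$ and $h,k\in X$.

**Theorem 2.1.** *Assume* (H1)–(H3). *Let $K$ be a nonempty convex set with $K\cup\{F(x_0)\}\subseteq\operatorname{im}A$, and put*

$$S:=\{x\in X:F(x)\in K\},\qquad \xi:=\inf_{c\in K}\|A^\dagger(c-F(x_0))\|.$$

*Suppose that $\tau>1$ satisfies*

$$\gamma\xi\le\frac{\tau-1}{\tau(2\tau-1)} \tag{2.1}$$

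*and that $r^*\le\bar r$, where*

$$r^*:=\frac{2\xi}{1+\gamma\xi+\sqrt{(1+\gamma\xi)^2-8\gamma\xi}}. \tag{2.2}$$

*Then there is $x^*\in X$ with $F(x^*)\in\overline K$ and*

$$\|x^*-x_0\|\le r^*\le\tau\,\|A^\dagger\|\,d(F(x_0),K). \tag{2.3}$$

*If, in addition, either*

(a) *$K$ is closed, or*

(b) *$r^*<\bar r$ and $\gamma\xi<3-2\sqrt2$,*

*then $S\neq\emptyset$ and*

$$d(x_0,S)\le r^*\le\tau\,\|A^\dagger\|\,d(F(x_0),K). \tag{2.4}$$

*Remark* 2.1. Condition (2.1) makes the square root in (2.2) real; see (4.1). The number $r^*$ is that of [6, (2.3)], written so as to cover $\gamma=0$. Thus Theorem 2.1 contains [6, Theorem 2.1], in which $K$ is a cone, $\tau$ is bounded above, and case (b) also requires $\operatorname{ri}K\ne\emptyset$ (see [6, (4.21)]). Sharpness of the bound is shown in [6, Example 2.1].

Neither inequality in (b) can be omitted. The first example below is adapted from [6, Example 2.1].

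*Example* 2.1. Take $X=Y=\mathbb R$, $x_0=0$, $K=(-\infty,0)$, and $\tau=1+1/\sqrt2$.

(i) Let $\gamma=1$ and $\bar r=1/2$. Put $F(x)=3-2\sqrt2-x+x^2/(1-x)$ for $|x|\le1/2$, and $F(x)=1$ elsewhere. Then $\xi=3-2\sqrt2$ and $r^*=1-1/\sqrt2<\bar r$. Since $(1-x)F(x)=2(x-r^*)^2$ for $|x|\le 1/2$, we have $S=\emptyset$.

(ii) Let $\gamma=0$, $\bar r=1$, and $F(x)=\max\{1-x,0\}$. Then $\gamma\xi=0$ and $r^*=\xi=\bar r$, and again $S=\emptyset$.

In both cases all the hypotheses leading to (2.3) hold.

The first application concerns the cone $\{y\in\ell^2:y_i>0\text{ for all }i\}$. It is not closed and has empty relative interior, so [6, Theorem 2.1] does not yield solvability for it. We write $y^-:=(\max\{-y_i,0\})_i$.

**Theorem 2.2.** *Let $Y=\ell^2$ and $F=(f_i)_{i\ge1}$. Assume that $A$ is surjective and that* (H2) *holds, and put $\beta:=\|A^\dagger\|\,\|F(x_0)^-\|$. If $\tau>1$ satisfies*

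$$\gamma\beta<\frac{\tau-1}{\tau(2\tau-1)}\quad\text{and}\quad\tau\beta<\bar r,$$

*then $S:=\{x:f_i(x)>0\text{ for all }i\}$ is nonempty and $d(x_0,S)\le\tau\beta$.*

The second application is the stability theorem [6, Theorem 2.4], now with no structural assumption on $K$.

**Theorem 2.3.** *Let $\rho:=(2-\sqrt2)/(2\gamma)$, with $\rho=+\infty$ if $\gamma=0$. Suppose that $F$ is twice Fréchet differentiable on $B(x_0,\rho)$ and satisfies* (H1), (1.2), *and* (H3) *on this ball. Let $K\subseteq Y$ be any set containing $F(x_0)$. Then, for each $y\in\operatorname{im}A$ with $\gamma\|A^\dagger y\|<3-2\sqrt2$, there is $x\in X$ such that*

$$F(x)-y\in K\quad\text{and}\quad\|x-x_0\|\le\frac{2+\sqrt2}{2}\,\|A^\dagger y\|.$$

## 3. Notation and auxiliary lemmas

Under (H1), the operator $A^\dagger:Y\to X$ is bounded and linear, and

$$AA^\dagger y=y\quad\text{for each }y\in\operatorname{im}A. \tag{3.1}$$

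For $t\ge0$ with $\gamma t<1$, set $\psi(t):=\gamma t^2/(1-\gamma t)$. Then

$$\psi(0)=\psi'(0)=0,\qquad\psi'(t)=\frac1{(1-\gamma t)^2}-1,\qquad\psi''(t)=\frac{2\gamma}{(1-\gamma t)^3}.$$

In particular, $\psi$ and $\psi'$ are nonnegative and nondecreasing.

The first lemma is the usual mean value inequality.

**Lemma 3.1.** *Let $Z$ be a normed space. Let $g:[0,1]\to Z$ and $m:[0,1]\to\mathbb R$ be continuous, and differentiable on $(0,1)$ with $\|g'\|\le m'$. Then $\|g(1)-g(0)\|\le m(1)-m(0)$.*

*Proof.* For each $\lambda\in Z^*$ with $\|\lambda\|\le1$, the function $\lambda\circ g-m$ is nonincreasing. Compare its values at $0$ and $1$, and take the supremum over $\lambda$. ∎

For $\|u\|\le\bar r$, define the continuous maps

$$E(u):=F(x_0+u)-F(x_0)-Au,\qquad R(u):=A^\dagger E(u).$$

Both vanish at $0$, and so do their first derivatives.

**Lemma 3.2.** *Assume* (H1)–(H3). *Then*

$$AR(u)=E(u)\quad\text{for }\|u\|\le\bar r,\qquad\|R'(u)\|\le\psi'(\|u\|)\quad\text{for }\|u\|<\bar r.$$

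*Proof.* By (H3) and (3.1), the map $E-AR=(I-AA^\dagger)E$ has zero second derivative on $B(0,\bar r)$. Its value and first derivative at $0$ are zero. Hence it vanishes on the open ball and, by continuity, on the closed ball.

By (H2), $\|R''(u)\|\le\psi''(\|u\|)$ for $\|u\|<\bar r$. The second assertion is therefore Lemma 3.1 with $g(s)=R'(su)$ and $m(s)=\psi'(s\|u\|)$. ∎

## 4. Proof of the main result

**Proposition 4.1.** *Assume* (H1)–(H3). *Let $r\in[0,\bar r]$ and $b\in X$ satisfy $\gamma r<1$ and*

$$\|b\|+\psi(r)\le r.$$

*Then $F(x)=F(x_0)+Ab$ for some $x\in\overline B(x_0,r)$.*

*Proof.* Consider the iteration and its accumulated length,

$$u_0:=0,\qquad u_{n+1}:=b-R(u_n),\qquad \ell_n:=\sum_{k=1}^n\|u_k-u_{k-1}\|\quad(\ell_0:=0).$$

We show by induction that $u_n$ is defined and $\ell_n\le r$. This holds for $n=1$, because $u_1=b$. Suppose it holds for some $n\ge 1$. Then $\|u_n\|\le\ell_n\le r$, so $u_{n+1}$ is defined.

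Fix $1\le k\le n$. The point $z(s):=u_{k-1}+s(u_k-u_{k-1})$, $0\le s\le 1$, has norm at most $t(s):=\ell_{k-1}+s(\ell_k-\ell_{k-1})$. If $u_k\ne u_{k-1}$, then $t(s)<r$ for $0<s<1$, and Lemma 3.2 gives $\|(R\circ z)'\|\le(\psi\circ t)'$ there. By Lemma 3.1,

$$\|u_{k+1}-u_k\|=\|R(u_k)-R(u_{k-1})\|\le\psi(\ell_k)-\psi(\ell_{k-1}).$$

This inequality is trivial if $u_k=u_{k-1}$. Summing over $k=1,\dots,n$ completes the induction:

$$\ell_{n+1}\le\|b\|+\psi(\ell_n)\le\|b\|+\psi(r)\le r.$$

Having length at most $r$, the sequence $(u_n)$ converges to some $u$ with $\|u\|\le r$, and $u+R(u)=b$ by continuity. Applying $A$ and Lemma 3.2, we get $Au+E(u)=Ab$. This says that $F(x_0+u)=F(x_0)+Ab$. ∎

*Proof of Theorem* 2.1. We first record the properties of $r^*$. Since

$$\frac{\tau(2\tau-1)}{\tau-1}=3+2(\tau-1)+\frac1{\tau-1}\ge3+2\sqrt2, \tag{4.1}$$

condition (2.1) gives $\gamma\xi\le3-2\sqrt2$, and so $(1+\gamma\xi)^2\ge8\gamma\xi$. Thus $r^*$ is real. It is the smallest root of the polynomial

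$$q(t):=2\gamma t^2-(1+\gamma\xi)t+\xi,$$

which is positive to the left of $r^*$. By (2.1),

$$q(\tau\xi)=\xi\,[\gamma\xi\tau(2\tau-1)-(\tau-1)]\le0,$$

and therefore

$$r^*\le\tau\xi\le\tau\|A^\dagger\|\,d(F(x_0),K). \tag{4.2}$$

The formula for the smallest root also gives

$$\gamma r^*\le\frac{1+\gamma\xi}{4}\le1-\frac1{\sqrt2}. \tag{4.3}$$

Since $q(t)=(1-\gamma t)(\xi+\psi(t)-t)$ for $t\ge 0$ with $\gamma t<1$, it follows that

$$\xi+\psi(r^*)=r^*. \tag{4.4}$$

For $c\in K$, put $b_c:=A^\dagger(c-F(x_0))$. Then $\inf_{c\in K}\|b_c\|=\xi$, and $F(x_0)+Ab_c=c$ by (3.1). The closed convex set

$$\{b\in X:F(x_0)+Ab\in\overline K\}$$

contains every $b_c$, so its element $b$ of least norm satisfies $\|b\|\le\xi$. By (4.4), Proposition 4.1 applies to this $b$ with $r=r^*$. It gives $x^*\in\overline B(x_0,r^*)$ with $F(x^*)\in\overline K$. Together with (4.2), this proves (2.3), and also (2.4) in case (a).

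In case (b), the last inequality in (4.3) is strict, so $\psi'(r^*)<1$. By (4.4), every $r>r^*$ close enough to $r^*$ satisfies

$$\xi+\psi(r)<r,\qquad r<\bar r,\qquad \gamma r<1.$$

For such an $r$, choose $c\in K$ with $\|b_c\|+\psi(r)\le r$. Proposition 4.1 gives $x\in\overline B(x_0,r)$ with $F(x)=c$. Hence $S\ne\emptyset$ and $d(x_0,S)\le r$. Letting $r\downarrow r^*$ and using (4.2), we obtain (2.4). ∎

## 5. Proofs of Theorems 2.2 and 2.3

*Proof of Theorem* 2.2. Let $K:=\{y\in\ell^2:y_i>0\text{ for all }i\}$. Surjectivity of $A$ gives (H1), (H3), and $K\cup\{F(x_0)\}\subseteq\operatorname{im}A$. The closure of $K$ is the nonnegative cone, so $d(F(x_0),K)=\|F(x_0)^-\|$ and $\xi\le\beta$.

Consequently (2.1) holds strictly, and $\gamma\xi<3-2\sqrt2$ by (4.1). The derivation of (4.2) used only (2.1), so $r^*\le\tau\beta<\bar r$. Case (b) of Theorem 2.1 now gives the result. ∎

*Proof of Theorem* 2.3. Put $b:=A^\dagger y$ and $r:=\frac{2+\sqrt2}{2}\|b\|$. The assumption on $y$ gives $\gamma r<1-1/\sqrt2$. Hence $r<\rho$ and

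$$\|b\|+\psi(r)=(2-\sqrt2)\,r+\frac{\gamma r}{1-\gamma r}\,r\le(2-\sqrt2)\,r+(\sqrt2-1)\,r=r.$$

The standing hypotheses hold with any $\bar r\in(r,\rho)$. By Proposition 4.1 and (3.1), some $x\in\overline B(x_0,r)$ satisfies $F(x)=F(x_0)+y$. Then $F(x)-y=F(x_0)\in K$. ∎
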